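# Small Is Enough: Analytic Transformers Generalize to All Input Sizes from Polylogarithmically Many Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must the training inputs of a Transformer be for its accuracy to carry over to inputs of every size? Existing bounds ask the training inputs to resemble their infinite-token limit, which takes $\mathrm{poly}(1/\varepsilon)$ tokens at accuracy $\varepsilon$. We prove that $O(\log^3(1/\varepsilon))$ tokens suffice for unmasked softmax Transformers of any fixed depth with analytic components, such as GELU and layer normalization. The output on an arbitrary input equals a universal, bounded linear combination of mean outputs on subsamples of at most $n$ tokens, up to an error $\exp(-\Omega(n^{1/3}))$. No assumption is needed on the dimension or regularity of the data. Consequently, $M$ examples with $O(\log^3 M)$ tokens each give excess risk $O(M^{-1/2})$ at any larger test size. The result covers arbitrary bounded pair features and, on dense graphs, random-walk and shortest-path encodings. Lower bounds show that the exponent $3$ is optimal, and that a polynomial barrier returns with ReLU or with a bounded number of training sizes.

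## 1 Introduction

The parameters of a Transformer (Vaswani et al., 2017) do not depend on the number of input tokens. A model can therefore be trained on small point clouds or graphs, where attention is cheap, and applied to large ones. The basic question about this *size generalization* is how small the training inputs may be.

For sequences, Huang et al. (2025) proved that some finite training length suffices for a broad class of tasks. Izzo et al. (2025) gave quantitative bounds for one and two layers, which are polynomial in the inverse accuracy.

For geometric data, the usual approach passes through a continuous limit. It was developed for graph neural networks (Ruiz et al., 2020; Maskey et al., 2022) and put in a general framework by Levin et al. (2025). Alokhina and Li (2025), whose work is our starting point, applied it to Lipschitz Transformers. Their error is $\tilde O(n^{-1/(D+2)}+n^{-\rho})$, where $n$ is the number of tokens, $D$ the intrinsic dimension, and $\rho$ the stability exponent of the positional encoding. Bohbot et al. (2025) obtained rates up to $n^{-1/2}$ for dot-product attention. Levin and Chandrasekaran (2026) showed that two Transformers within $\varepsilon$ of each other on inputs of size at most $n$ are within $\varepsilon+O(n^{-1/2})$ on all inputs.

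These quantitative results all show that a small input can imitate a large one. Such arguments cannot beat a polynomial rate, because even the expected output is typically at distance of order $1/n$ from its limit. This leaves open whether small inputs can *determine* the behavior on large inputs long before they imitate them.

**Main Contribution.** We show that they can, and we find the rate.

- We give an explicit formula for the output on any large input in terms of subsamples of size at most $n$. Its weights have absolute sum at most $2$, and its error is $\exp(-\Omega(n^{1/3}))$ (Theorem 1).
- We deduce that training size $O(\log^3(1/\varepsilon))$ suffices for worst-case agreement, for ordinary training on a mixture of sizes, and for agnostic learning (Theorem 2).
- We prove that the exponent $3$ cannot be lowered in the formula or in the agreement bound (Theorem 3).

## 2 Preliminaries

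Norms are Euclidean, or Hermitian for complex vectors. We write $[N]=\{1,\dots,N\}$.

**The Data Model.** We use the term tokenset from Alokhina and Li (2025), but we do not require an underlying continuous object.

**Definition 1 (Tokenset).** A tokenset of size $N$ is an array $T=(f_i,p_{ij})_{i,j\in[N]}$ of token features and pair features. For nonempty $S\subseteq[N]$, let $T_S$ be its restriction to $S$. The *subsample* $T^{(m)}$ is $T_S$ for a uniformly random $S$ of size $m$. A *domain* $\mathcal D$ is a family of tokensets closed under restriction.

**The Transformer Architecture.**

**Definition 2 (Transformer).** A $K$-layer Transformer $\Theta$ starts from $h_i^{0}=f_i$ and computes, for $\ell\in[K]$,

$$
\mathsf{Att}^{\ell}_{ij}=\frac{\exp \mathsf{logit}_\ell(h_i^{\ell-1},h_j^{\ell-1},p_{ij})}{\frac1N\sum_q\exp \mathsf{logit}_\ell(h_i^{\ell-1},h_q^{\ell-1},p_{iq})},
\qquad
h_i^{\ell}=\mathsf{upd}_\ell\Big(h_i^{\ell-1},\frac1N\sum_j\mathsf{Att}^{\ell}_{ij}\,\mathsf v_\ell(h_j^{\ell-1},p_{ij})\Big).
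$$

Its output is $\Theta(T)=\mathsf{pool}\big(\frac1N\sum_i h_i^K\big)$. Its *attention peak* on $T$ is $\max_{\ell,i,j}\mathsf{Att}^\ell_{ij}$.

The map $\mathsf{upd}_\ell$ contains the residual connection, normalization and feed-forward block. Several heads can be written as consecutive layers.

**Relative Positional Encodings.** The pair features serve as relative positional encodings (RPEs). They may be displacements, adjacency entries, edge attributes or noise. Section 4.1 treats encodings that are recomputed from each input.

**Supervised Learning.** A *data model* is a sequence of laws $\nu_m$ of labeled tokensets $(T,y)$ of size $m$ in $\mathcal D$. We require consistency: if $(T,y)\sim\nu_N$ and $m\le N$, then $(T^{(m)},y)\sim\nu_m$ up to relabeling of tokens. This holds when one draws a labeled measure or graphon from any distribution and then samples a point cloud or dense graph from it. The risk at size $m$ is

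$$R_m(\Theta)=\mathbb E_{\nu_m}\,\mathcal L(\Theta(T),y).$$

## 3 Main Results

**Assumptions.** Fix $L\ge2$, and assume that all features have norm at most $L$.

**Definition 3 (Hypothesis class).** A map is *$L$-analytic* at a real point $x$ if it extends holomorphically to the open complex ball of radius $1/L$ about $x$, with norm at most $L$ there. The class $\mathcal H(K,L)$ consists of the $K$-layer Transformers whose maps $\mathsf{logit}_\ell,\mathsf v_\ell,\mathsf{upd}_\ell,\mathsf{pool}$ are $L$-analytic at every argument they receive on $\mathcal D$. We assume the same of each loss $\mathcal L(\cdot,y)$.

This covers dot-product logits, layer normalization with a positive regularizer, GELU, SiLU and tanh networks, and the squared and cross-entropy losses. These activations vanish at zero and have bounded derivative on a complex strip. So a feed-forward block contributes to $L$ through the norms of its weights and biases, and not through its width.

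Let $\kappa\ge1$ bound the attention peak on the test inputs. The choice $\kappa=e^{2L}$ is always valid. On regular data, $\kappa$ is polynomial in $L$ with high probability (Appendix B). Throughout,

$$C=(8L^2\kappa)^{16K+33}.$$

**Definition 4 (Size ladder).** Given an integer $k\ge1$, a real $t>0$, and an integer $n\ge64k(1+k^2/t^2)$, set

$$
m_0=n,\qquad m_j=\Big\lfloor\Big(\frac1{m_{j-1}}+\frac{2j-1}{nt^2}\Big)^{-1}\Big\rfloor\quad(j\in[k]),\qquad
w_j(N)=\prod_{i\ne j}\frac{1/N-1/m_i}{1/m_j-1/m_i}.
$$

Let $(\pi_0,\dots,\pi_k)$ be the probability vector proportional to $c_0=1$ and $c_j=2t^2/(t^2+j^2)$ for $j\in[k]$.

Thus $m_j\approx n/(1+j^2/t^2)$. The sizes and weights depend on neither the model nor the data.

**Main Theorems.**

**Theorem 1 (Extrapolation of the Outputs).** *Let $\Theta\in\mathcal H(K,L)$ and $n\ge Ck(1+k^2/t^2)$. For every $T\in\mathcal D$ of any size $N\ge n$ on which the attention peak is at most $\kappa$,*

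$$
\Big\|\Theta(T)-\sum_{j=0}^k w_j(N)\,\mathbb E\,\Theta(T^{(m_j)})\Big\|\le C\cosh(4t)\,2^{-k},
\qquad |w_j(N)|\le\cosh(4t)\,\pi_j .
$$

*The same holds with $\mathcal L(\Theta(\cdot),y)$ in place of $\Theta$.*

For the next theorem, let $n\ge17C$, take $t=1/4$ and $k=\lfloor(n/(17C))^{1/3}\rfloor$, and put

$$\varepsilon_n=4C\cdot2^{-(n/(17C))^{1/3}}.$$

Then $\varepsilon_n\le\varepsilon$ as soon as $n\ge17C\log_2^3(4C/\varepsilon)$.

**Theorem 2 (Size Generalization).** *Let $\mathcal F\subseteq\mathcal H(K,L)$ have attention peaks at most $\kappa$ on $\mathcal D$.*

*(a) Worst case. For $\Theta,\Theta'\in\mathcal F$, let $\mathrm{err}_n$ be the supremum of $\|\Theta(T)-\Theta'(T)\|$ over inputs of size at most $n$, and let $\mathrm{err}_\infty=\sup_n\mathrm{err}_n$. Then*

$$\mathrm{err}_\infty\le2\,\mathrm{err}_n+2\varepsilon_n .$$

*(b) Mixed-size training. For every data model, nonnegative loss and $\Theta\in\mathcal F$,*

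$$\sup_{N\ge n}R_N(\Theta)\le2\sum_j\pi_jR_{m_j}(\Theta)+\varepsilon_n .$$

*(c) Agnostic learning. Draw $M$ independent examples from $\nu_n$ and subsample each once to every size $m_j$. Let $\hat R_{m_j}$ be the resulting empirical risks, and let $G=\max_j\mathbb E\sup_{\mathcal F}|\hat R_{m_j}-R_{m_j}|$. Then*

$$
\mathbb E\sup_{\Theta\in\mathcal F}\,\sup_{N\ge n}\Big|R_N(\Theta)-\sum_jw_j(N)\hat R_{m_j}(\Theta)\Big|
\le\underbrace{2G}_{\text{statistical error}}+\underbrace{\varepsilon_n}_{\text{size error}} .
$$

*In particular, a minimizer $\hat\Theta$ of $\sum_jw_j(N)\hat R_{m_j}$ over $\mathcal F$ satisfies $\mathbb E R_N(\hat\Theta)\le\inf_{\mathcal F}R_N+4G+2\varepsilon_n$.*

Here $G$ is an ordinary in-distribution generalization gap on small inputs. Suppose that $\mathcal F$ is indexed by the unit ball of $\mathbb R^W$ and that the loss is $B$-Lipschitz in the parameter, uniformly over inputs. Dudley's entropy bound then gives $G=O(L\sqrt{W\log(2+B)/M})$. For a fixed class, examples with $O(\log^3M)$ tokens therefore give excess risk $O(M^{-1/2})$ at any larger size. This is the rate that the same bound gives for full-size examples.

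### 3.1 Comparison with Previous Work

For the discretization error of Alokhina and Li (2025) to reach $M^{-1/2}$, each example needs about $M^{(D+2)/2}$ tokens. Theorem 2 needs $O(\log^3M)$, with no regularity of the measure and no stability of the pair features. In return, we assume analytic maps where they assume Lipschitz ones, and Section 5 shows that Lipschitz continuity is not enough. Their statistical term counts finitely many underlying objects, whereas ours measures the capacity of $\mathcal F$.

Levin and Chandrasekaran (2026, Corollaries 1.6 and 1.7) prove $\mathrm{err}_\infty\le\mathrm{err}_n+O(n^{-1/2})$ for Transformers, and the same with $O(1/n)$ for polynomial models. For analytic Transformers, Theorem 1 also improves this additive form. Taking $k=\lceil\log_2n\rceil$ and $t^2=2Ck^3/n$ gives $\mathrm{err}_\infty\le\mathrm{err}_n+O(n^{-1}\log^3n)$. Taking $t=k/8$ instead shows that $\mathrm{err}_n=0$ implies $\mathrm{err}_\infty\le e^{-\Omega(n)}$.

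Tahmasebi and Weber (2026) determine how many *examples* size generalization needs, assuming an exact norm-preserving transfer of functions between sizes. We study the transfer itself, for a network whose weights are reused.

Several ingredients have a history elsewhere.

- Combining sample sizes to cancel bias is Richardson extrapolation, or the generalized jackknife (Schucany et al., 1971; Jiao and Han, 2020; Koltchinskii, 2022). Chassagneux et al. (2022) give fixed-order expansions in $1/m$ for functionals of empirical measures.
- Well-conditioned integer nodes were used by Low et al. (2019).
- Polynomials in an inverse size are central to Zhandry (2012), where a cubic threshold also appears, and to Chen et al. (2024).

Our main technical step is an expansion of order proportional to the number of tokens, valid for deep attention with arbitrary pair features and with dimension-free constants.

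## 4 Proof Overview

We fix the large input and regard the output as a function of the retained set $S$. For an array $s=(s_{ij})$, let $s[i,j,q]$ denote the nine entries whose two indices are taken from $(i,j,q)$. Its norm is the largest norm of an entry.

**Definition 5 (Averaging circuit).** Let $J\ge1$ and $\beta\ge2$. Let $F$ be a function on nonempty subsets of $[N]$ with $\|F\|\le\beta$. A *$(J,\beta)$-circuit* for $F$ consists of vectors $z_{ij}$ and maps $\phi^\ell_{ijq}$, which define for $i,j\in S$ the recursion

$$
s^0_{ij}=z_{ij},\qquad s^\ell_{ij}=\frac1{|S|}\sum_{q\in S}\phi^\ell_{ijq}\big(s^{\ell-1}[i,j,q]\big),\quad\ell\in[J].\tag{1}
$$

Writing $\bar s^\ell$ for the states at $S=[N]$, we require:

- **(C1)** Each $\phi^\ell_{ijq}$ is holomorphic and bounded by $\beta$ on the open ball of radius $1/\beta$ about $\bar s^{\ell-1}[i,j,q]$.
- **(C2)** If $\|s^\ell_{ij}-\bar s^\ell_{ij}\|<1/\beta$ for all $\ell$ and all $i,j\in S$, then $F(S)=\frac1{|S|}\sum_{i\in S}s^J_{ii}$.

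**Lemma 1 (Transformers Are Circuits).** *In the setting of Theorem 1, both $S\mapsto\Theta(T_S)$ and $S\mapsto\mathcal L(\Theta(T_S),y)$ have $(2K+3,\,4L^2\kappa)$-circuits.*

**Lemma 2 (Expansion in the Inverse Size).** *Let $F$ have a $(J,\beta)$-circuit, let $A=(2\beta)^{8J+8}$, and let $S_m$ be a uniformly random $m$-subset of $[N]$. For every $k\ge1$ there is a polynomial $P$ of degree at most $k$ such that*

$$\|\mathbb EF(S_m)-P(1/m)\|\le3\beta\,2^{-k}\qquad\text{for all }Ak\le m\le N.$$

Approximating each layer by a polynomial would multiply the degrees across layers. We instead introduce one complex parameter that moves every layer from its value on the full input to its value on the subsample. The $d$-th Taylor coefficient in this parameter has an expectation that is exactly a polynomial of degree at most $d$ in $1/m$. The deformation involves only retained tokens, so it needs concentration for only $m^2$ pairs. This is why no covering number appears.

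**Lemma 3 (Conditioning of the Ladder).** *The ladder satisfies $m_0>\dots>m_k\ge n/(2+2k^2/t^2)$. Moreover, $|w_j(N)|\le\cosh(4t)\pi_j$ for all $N\ge n$.*

The weights $w_j(N)$ reproduce polynomials of degree $k$ in $1/m$, so the three lemmas give Theorem 1. Full proofs are in Appendix C.

### 4.1 Positional Encodings Without Stability

Graph Transformers often recompute their RPE from the input graph, so it changes under restriction. Fix an integer $r\ge1$ and $\delta\in(0,1/2]$. For a graph on $m$ vertices, let $\mathbf P$ be its random-walk matrix, with zero rows at isolated vertices.

**Proposition 1.** *Theorem 1 holds with $C$ replaced by $(rL\kappa/\delta)^{O(K+r)}$ in each of the following cases, where the RPE is recomputed on every subsample.*

*(a) The RPE is $\min\{m[\mathbf P^r]_{ij},\,2/\delta\}$, and $T$ has minimum degree at least $\delta N$.*

*(b) The RPE is $\min\{\mathrm{dist}(i,j),\,r+1\}$, and any two vertices at distance $d\in\{2,\dots,r\}$ in $T$ are joined by at least $\delta N^{d-1}$ shortest paths.*

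For a graphon bounded away from zero and a suitable $\delta$, both conditions hold except with probability $e^{-\Omega(N)}$. This follows from Hoeffding's inequality for degrees and numbers of common neighbors. Parts (b) and (c) of Theorem 2 then hold with an extra term $e^{-\Omega(n)}$ (Appendix C.4).

In particular, this covers shortest-path distance on the constant graphon $1/2$, which Alokhina and Li (2025) give as an unstable encoding. Stability in their sense is therefore not necessary for size generalization.

## 5 Tightness

**Theorem 3 (Lower Bounds).** *There is an absolute constant $c>0$ with the following property. Let $1\le r\le n$ be integers, and put $\gamma=\frac12\,2^{\sqrt{r^3/n}}$.*

*(a) For a data model with four token types and no RPE, some scalar $\Theta\in\mathcal H(1,2)$ satisfies, with $\varepsilon=c^r$,*

$$|\mathbb E_{\nu_m}\Theta|\le\varepsilon\quad\text{for all }m\le n,\qquad\lim_{N\to\infty}\mathbb E_{\nu_N}\Theta\ge\gamma\varepsilon .$$

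*(b) With the RPE $p_{ij}=\mathbf 1\{i=j\}$ and $\varepsilon=(4r)^{-3r}$, the same bounds hold for some $\Theta\in\mathcal H(1,2)$ whose output depends only on the input size.*

Consider any extrapolation formula on sizes at most $n$ whose weights have absolute sum at most $\Lambda$, where $1\le\Lambda\le2^{n-2}$. Apply (a) with $r=\lceil n^{1/3}\log_2^{2/3}(4\Lambda)\rceil$. Then $\gamma\ge2\Lambda$, so for large $N$ the formula has worst-case error at least

$$\exp\big(-O(n^{1/3}\log^{2/3}(4\Lambda))\big).$$

Theorem 1 with $k\asymp(nt^2/C)^{1/3}$ matches this for $2\le\Lambda\le e^{c'n/C}$, where $c'>0$ is absolute. For a fixed class, the exponent thus has the right order in both $n$ and $\Lambda$.

Now apply (b) with $r=\lceil(9n)^{1/3}\rceil$ and $\Theta'=0$. It shows that the implication $\mathrm{err}_n\le\varepsilon\Rightarrow\mathrm{err}_\infty\le3\varepsilon$ requires

$$n=\Omega\big((\log(1/\varepsilon)/\log\log(1/\varepsilon))^3\big).$$

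The squared loss gives the same conclusion for Theorem 2(b).

**Proposition 2 (Where the Polynomial Barrier Returns).**

*(a) With one ReLU unit in $\mathsf{pool}$, a model can vanish on all sizes up to $n$ and tend to $1/n$ on large inputs.*

*(b) For any $s$ sizes, each at most $n$, some $\Theta\in\mathcal H(1,2)$ vanishes on those sizes and has limit at least $(3n)^{-s}$.*

*(c) With causal masks and order-preserving subsamples, every formula of the form in Theorem 1 has worst-case error at least $1/(20n^2)$ at $N=4n^2$, even for polynomial components.*

The proofs are in Appendix E.

## 6 Discussion and Outlook

For analytic Transformers, size generalization needs far fewer tokens than convergence to the continuous limit. It does need variety in the training sizes. Fitting one size can leave an error of order $1/n$, while fitting the ladder leaves $\exp(-\Omega(n^{1/3}))$. The ladder costs no new data, since it is obtained by subsampling.

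Our results concern the dependence on accuracy. The constant $C$ is large and exponential in the depth, and we have not tested the method experimentally. The lower bounds concern extrapolation formulas and the transfer of small error, not every learning algorithm. Sparse graphs and spectral encodings remain open. For causal models, Proposition 2(c) shows that a comparable theorem needs a different way of forming short inputs, or further assumptions on the data.

## References

- A. Alokhina and P. Li (2025). From small to large: Generalization bounds for Transformers on variable-size inputs. arXiv:2512.12805.
- L. Bohbot, C. Letrouit, G. Peyré and F.-X. Vialard (2025). Token sample complexity of attention. arXiv:2512.10656.
- J.-F. Chassagneux, Ł. Szpruch and A. Tse (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Ann. Appl. Probab.*
- C.-F. Chen, J. Garza-Vargas, J. Tropp and R. van Handel (2024). A new approach to strong convergence. arXiv:2405.16026.
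- X. Huang et al. (2025). A formal framework for understanding length generalization in Transformers. *ICLR*.
- Z. Izzo, E. Nichani and J. D. Lee (2025). Quantitative bounds for length generalization in Transformers. arXiv:2510.27015.
- J. Jiao and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*.
- J. Kahn, N. Linial and A. Samorodnitsky (1996). Inclusion-exclusion: Exact and approximate. *Combinatorica*.
- V. Koltchinskii (2022). Estimation of smooth functionals of covariance operators: Jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.
- E. Levin and V. Chandrasekaran (2026). Any-dimensional learning by sampling. arXiv:2607.07680.
- E. Levin, Y. Ma, M. Díaz and S. Villar (2025). On transferring transferability: Towards a theory for size generalization. arXiv:2505.23599.
- G. H. Low, V. Kliuchnikov and N. Wiebe (2019). Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.
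- S. Maskey, R. Levie, Y. Lee and G. Kutyniok (2022). Generalization analysis of message passing neural networks on large random graphs. *NeurIPS*.
- L. Ruiz, L. Chamon and A. Ribeiro (2020). Graphon neural networks and the transferability of graph neural networks. *NeurIPS*.
- W. Schucany, H. Gray and D. Owen (1971). On bias reduction in estimation. *JASA*.
- B. Tahmasebi and M. Weber (2026). Dimension-free scaling laws for size generalization: An exponential separation. arXiv:2610.19279.
- A. Vaswani et al. (2017). Attention is all you need. *NeurIPS*.
- M. Zhandry (2012). How to construct quantum random functions. *FOCS*.

---

# Appendix

**Overview.** Appendix A lists the classical facts we use. Appendix B bounds the attention peak on regular data. Appendix C proves Theorems 1 and 2, Appendix D proves Proposition 1, and Appendix E proves the lower bounds.

## A Preliminaries

**Schwarz lemma.** If $\phi$ is holomorphic and bounded by $\beta$ on the open ball of radius $1/\beta$ about $\bar x$ in a complex normed space, then $\|\phi(x)-\phi(\bar x)\|\le2\beta^2\|x-\bar x\|$ on that ball.

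**Azuma's inequality.** A martingale with at most $m$ increments, each bounded by $a$ in absolute value, exceeds its initial value by $u$ with probability at most $e^{-u^2/(2ma^2)}$.

**Euler's formulas.** For $t>0$,

$$\prod_{i\ge1}\Big(1+\frac{t^2}{i^2}\Big)=\frac{\sinh\pi t}{\pi t},\qquad1+\sum_{j\ge1}\frac{2t^2}{t^2+j^2}=\pi t\coth\pi t.$$

**Polynomial growth.** The Chebyshev polynomial $\mathrm{Ch}_r$ is bounded by $1$ on $[-1,1]$. It satisfies $|\mathrm{Ch}_r(z)|\le(2|z|+1)^r$ on $\mathbb C$, and $\mathrm{Ch}_r(1+x)\ge\frac12(1+\sqrt x)^r$ for $x\ge0$. By Bernstein's lemma, a polynomial of degree $d$ bounded by $1$ on $[0,1]$ is bounded by $11^d$ on $|z|\le2$.

**Bernoulli polynomials.** For even $d\ge0$, we have $B_d(1)=B_d(0)\ne0$ and Raabe's formula

$$\frac1m\sum_{j=0}^{m-1}B_d(j/m)=m^{-d}B_d(0).\tag{2}$$

For even $d\ge2$ and $y\in[0,1]$, the Fourier series of $B_d$ and the identity $(\sum_ll^{-d})^{-1}=\sum_a\mu(a)a^{-d}$ give

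$$\frac{B_d(y)}{B_d(0)}=\sum_{a,l\ge1}\mu(a)\cos(2\pi ly)\,(al)^{-d},\tag{3}$$

where $\mu$ is the Möbius function.

**Legendre polynomials.** The shifted Legendre polynomial $\mathrm{Le}_n$ is bounded by $1$ on $[0,1]$. The moment $\int_0^1\tau^j\mathrm{Le}_n(\tau)\,d\tau$ is zero for $j<n$ and equals $\frac1{j+n+1}\prod_{i=1}^n\big(1-\frac n{j+i}\big)$ for $j\ge n$.

## B Discussion on the Attention Peak

Alokhina and Li (2025) use regularity of the token measure to avoid exponential dependence on the Lipschitz constants. The same assumption has that effect here.

**Proposition B.1.** *Let $x_1,\dots,x_N$ be i.i.d. in a metric space where every ball of radius $r\le1$ has probability at least $r^D/C_\chi$. Let $f_i=f(x_i)$ and $p_{ij}=p(x_i,x_j)$, with $f$ and $p$ both $L$-Lipschitz in each variable. There is $B=L^{O(K)}$ such that, with probability at least $1-N\exp(-N/(8C_\chi B^D))$, every $\Theta\in\mathcal H(K,L)$ has attention peak at most $2eC_\chi B^D$.*

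*Proof.* Each component map is $2L^2$-Lipschitz on the set of arguments it receives. For arguments closer than $1/L$ this is the Schwarz lemma, and otherwise it follows from the bound $L$ on the values. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. By induction over the layers, all hidden states and logits are $B$-Lipschitz in each sampled point that indexes them, with $1\le B=L^{O(K)}$.

By Chernoff's bound and a union bound, with the stated probability the ball of radius $1/B$ about every $x_j$ contains at least $N/(2C_\chi B^D)$ tokens. For any query, the logits of these tokens are within $1$ of the logit of token $j$. This bounds the softmax denominator from below and gives the claim. ∎

## C Deferred Proofs of the Main Results

### C.1 Transformers Are Circuits: Proof of Lemma 1

Let $\beta=4L^2\kappa$. Before each layer, the state is $s_{ij}=(h_i,p_{ij})$. A map that ignores $q$ is unaffected by the average in (1), so circuits can copy entries and apply pointwise maps.

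**Attention.** Let $Z_i$ be the softmax denominator of token $i$ in this layer on the *full* input. It is a constant independent of $S$. Put

$$E_{iq}=Z_i^{-1}\exp\mathsf{logit}(h_i,h_q,p_{iq}).$$

One step copies $(h_i,p_{ij})$ and appends

$$D_i=\frac1{|S|}\sum_{q\in S}E_{iq},\qquad V_i=\frac1{|S|}\sum_{q\in S}E_{iq}\,\mathsf v(h_q,p_{iq}).$$

On the full input, $E_{iq}=\mathsf{Att}_{iq}\le\kappa$. On the ball in (C1), the arguments of $\mathsf{logit}$ and $\mathsf v$ move by less than $2/\beta\le1/L$, so their holomorphic extensions apply. By the Schwarz lemma the logit moves by at most $4L^2/\beta\le1$, and hence $|E_{iq}|\le e\kappa$. The map is therefore bounded by $2L+1+e\kappa(1+L)\le8L\kappa\le\beta$.

**Update.** The next step outputs $(\mathsf{upd}(h_i,V_i/D_i),p_{ij})$. On the full input, $D_i=1$ and $\|V_i\|\le L$. On the ball, $V_i/D_i$ moves by at most $2(1+L)/\beta$. So the argument of $\mathsf{upd}$ moves by less than $4L/\beta\le1/L$. This map is holomorphic and bounded by $2L+1$.

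**Pooling.** Three final steps average $h_q$, apply $\mathsf{pool}$, and apply either the loss or the identity. Each satisfies (C1).

If the states stay in the balls, they are real and the extensions agree with the original maps. Since $Z_i$ cancels in $V_i/D_i$, the recursion is then the forward pass on $T_S$. This proves (C2). Finally, $\|F(S)\|\le L$ for all $S$, because $T_S\in\mathcal D$. ∎

### C.2 Expansion in the Inverse Size: Proof of Lemma 2

**The deformation.** For $a\in\mathbb R^N$ and $\zeta\in\mathbb C$ near zero, define $u^0_{ij}=z_{ij}$ and

$$
u^\ell_{ij}(\zeta)=\bar s^\ell_{ij}+\zeta\Big(\sum_{q}a_q\,\phi^\ell_{ijq}\big(u^{\ell-1}(\zeta)[i,j,q]\big)-\bar s^\ell_{ij}\Big).\tag{4}
$$

Since $u^\ell(0)=\bar s^\ell$, these functions are holomorphic near zero. Write

$$U(\zeta)=\sum_ia_iu^J_{ii}(\zeta)=\sum_{d\ge0}U_d(a)\zeta^d.$$

Call a power series *graded* if, for every $d$, its $\zeta^d$ coefficient is a polynomial in $a$ of degree at most $d$. Sums and products of graded series are graded. Suppose that $u^{\ell-1}$ is graded. As $u^{\ell-1}-\bar s^{\ell-1}$ has no constant term, substituting it into the Taylor series of $\phi^\ell_{ijq}$ gives a graded series. Multiplication by $\zeta a_q$ preserves this property, so $u^\ell$ is graded.

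By induction, $U_d$ is a polynomial in $a$ of degree at most $d+1$ with no constant term.

**Expectations of the coefficients.** From now on let $a=\mathbf 1_S/m$ with $S=S_m$. A monomial of degree $b\ge1$ in exactly $v\ge1$ distinct variables has expectation

$$\frac{m(m-1)\cdots(m-v+1)}{N(N-1)\cdots(N-v+1)}\;m^{-b}.$$

This holds for all $1\le m\le N$, and it is a polynomial in $1/m$ of degree at most $b-1$. Hence

$$P(1/m):=\sum_{d=0}^k\mathbb EU_d(\mathbf 1_{S_m}/m)$$

defines one polynomial of degree at most $k$, whose coefficients do not depend on $m$.

**Radius of convergence.** Put $g^\ell_{ijq}=\phi^\ell_{ijq}(\bar s^{\ell-1}[i,j,q])$, whose mean over $q\in[N]$ is $\bar s^\ell_{ij}$. Define

$$\Delta(S)=\max_{\ell\in[J]}\ \max_{i,j\in S}\Big\|\frac1m\sum_{q\in S}g^\ell_{ijq}-\bar s^\ell_{ij}\Big\|\le2\beta.$$

As $a$ is supported on $S$, the entries of (4) with $i,j\in S$ form a closed recursion, and they determine $U$. Fix $\rho>0$, and let $\delta_\ell$ be the supremum of $\|u^\ell_{ij}(\zeta)-\bar s^\ell_{ij}\|$ over $i,j\in S$ and $|\zeta|\le\rho$. Then $\delta_0=0$. Suppose that the entries at step $\ell-1$ are holomorphic on this disc and that $\delta_{\ell-1}\le1/(2\beta)$. By (C1) and the Schwarz lemma, the entries at step $\ell$ are holomorphic there too, and

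$$\delta_\ell\le\rho\,\big(\Delta(S)+2\beta^2\delta_{\ell-1}\big).\tag{5}$$

Whenever $\delta_J\le1/(2\beta)$, we have $\|U\|\le2\beta$ on the disc. We use (5) at two radii.

*Every set.* Take $\rho=1/(8\beta^2)$. By induction, $\delta_\ell\le3\beta\rho\le1/(2\beta)$. Cauchy's estimate gives $\|U_d\|\le2\beta(8\beta^2)^d$, and so

$$\Big\|F(S)-\sum_{d\le k}U_d\Big\|\le5\beta(8\beta^2)^k.\tag{6}$$

*Good sets.* Call $S$ good if $\Delta(S)\le\eta:=(2\beta)^{-2J}$. For such a set take $\rho=2$. By induction,

$$\delta_\ell\le2\eta\,\frac{(4\beta^2)^\ell-1}{4\beta^2-1}\le\frac2{4\beta^2-1}\le\frac1{2\beta}.$$

At $\zeta=1$, recursion (4) is recursion (1), so (C2) gives $U(1)=F(S)$. Cauchy's estimate gives $\|U_d\|\le2\beta2^{-d}$, and so

$$\Big\|F(S)-\sum_{d\le k}U_d\Big\|\le2\beta\,2^{-k}.\tag{7}$$

**Probability of a bad set.** Let $\lambda=(2\beta)^{4J+4}$, so that $A=\lambda^2$ and $32\beta^2/\eta^2\le\lambda$. Assume $m\ge Ak$.

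Fix $\ell,i,j$, and abbreviate $g_q=g^\ell_{ijq}$ and $\bar g=\bar s^\ell_{ij}$. Condition on $I=\{i,j\}\subseteq S$. Then $S'=S\setminus I$ is a uniform subset of $[N]\setminus I$ of size $m-|I|$. If $\bar g'$ is the mean of $g_q$ over $[N]\setminus I$, then

$$\sum_{q\in S}(g_q-\bar g)=\sum_{q\in S'}(g_q-\bar g')+\Big(1-\frac{m-|I|}{N-|I|}\Big)\sum_{q\in I}(g_q-\bar g).$$

The last term has norm at most $4\beta$. Let $Y$ be the norm of the first term on the right. The variance formula for sampling without replacement gives $\mathbb EY\le\beta\sqrt m$.

Reveal the elements of $S'$ one at a time. The conditional laws after two different choices of the next element can be coupled, by a transposition, so that the final sets differ in at most one element. The Doob martingale of $Y$ therefore has increments at most $2\beta$. Since $4\beta+\beta\sqrt m\le m\eta/2$, Azuma's inequality yields

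$$\Pr\Big[\Big\|\sum_{q\in S}(g_q-\bar g)\Big\|>m\eta\ \Big|\ i,j\in S\Big]\le e^{-m\eta^2/(32\beta^2)}\le e^{-m/\lambda}.$$

As $\sum_{i,j}\Pr[i,j\in S]=m^2$, the set $S$ is bad with probability at most $Jm^2e^{-m/\lambda}$. This bound does not involve $N$.

**Combining the bounds.** We have $m^2e^{-m/(2\lambda)}\le3\lambda^2$, as well as $15J\le\lambda$ and $16\beta^2\le\lambda$. By (6) and $m\ge\lambda^2k$, bad sets contribute to the expected error at most

$$5\beta(8\beta^2)^k\cdot3J\lambda^2e^{-\lambda k/2}\le\beta\,2^{-k}\big(\lambda^4e^{-\lambda/2}\big)^k\le\beta\,2^{-k}.$$

Adding (7) proves the lemma. ∎

### C.3 Conditioning of the Ladder: Proof of Lemma 3

**Rounding.** Let $h=1/(nt^2)$. The assumption on $n$ says that $h(t^2+k^2)\le1/(64k)$. Write

$$1/m_j=h(t^2+y_j),\qquad y_j=j^2+\xi_j,$$

so that $\xi_0=0$. We show by induction that

$$\xi_{j-1}\le\xi_j\le\frac j{8k}(t^2+j^2).\tag{8}$$

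Before rounding, the $j$-th inverse size is

$$x=h(t^2+j^2+\xi_{j-1})\le2h(t^2+j^2)\le1/32.$$

Replacing $x$ by $1/\lfloor1/x\rfloor$ increases it by an amount in $[0,2x^2]$. Thus

$$0\le\xi_j-\xi_{j-1}\le8h(t^2+j^2)^2\le\frac{t^2+j^2}{8k},$$

which proves (8). It follows that the sizes are strictly decreasing and that $1/m_k\le2h(t^2+k^2)$, as claimed. It also follows that $|y_i-y_j|\ge|i^2-j^2|$.

**Comparison with unrounded nodes.** Since $0\le1/N\le ht^2$,

$$|w_j(N)|\le\prod_{i\ne j}\frac{t^2+y_i}{|y_i-y_j|}.$$

For $i<j$, the factor is at most $(t^2+i^2+\xi_i)/(j^2-i^2)$. For $i>j$, it equals $1+\frac{t^2+y_j}{y_i-y_j}$, which is at most $(t^2+i^2+\xi_j)/(i^2-j^2)$. Therefore

$$|w_j(N)|\le w_j^\circ\exp\Big(\sum_{i<j}\frac{\xi_i}{t^2+i^2}+\sum_{i>j}\frac{\xi_j}{t^2+i^2}\Big),\qquad w_j^\circ=\prod_{i\ne j}\frac{t^2+i^2}{|i^2-j^2|}.$$

By (8) and $\sum_{i>j}(t^2+i^2)^{-1}\le2/(t+j)$, the exponent is at most $\frac{j^2}{16k}+\frac{j(t+j)}{4k}$.

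**The unrounded weights.** For $j\ge1$, the product of $|i^2-j^2|$ over $i\in\{0,\dots,k\}\setminus\{j\}$ equals $(k-j)!(k+j)!/2$. Hence, for every $j\ge0$,

$$w_j^\circ=c_j\,\frac{k!^2}{(k-j)!(k+j)!}\prod_{i=1}^k\Big(1+\frac{t^2}{i^2}\Big)\le c_j\,e^{-j^2/(2k)}\,\frac{\sinh\pi t}{\pi t}.$$

Here we used that the factorial ratio equals $\prod_{i=1}^j\big(1-\frac j{k+i}\big)$.

The two exponents add up to $\frac{jt}{4k}-\frac{3j^2}{16k}\le\min\{t^2/12,\,t/4\}$. The exponential of this minimum is at most $\cosh(3t/4)$. Indeed, $e^{t^2/12}\le1+t^2/6$ for $t\le3$, and $e^{t/4}\le\frac12e^{3t/4}$ for $t\ge3$. Euler's second formula gives $c_j\le\pi_j\cdot\pi t\coth\pi t$. Altogether,

$$|w_j(N)|\le\pi_j\cosh(\pi t)\cosh(3t/4)\le\pi_j\cosh(4t).\qquad∎$$

### C.4 Extrapolation and Generalization Bounds

*Proof of Theorem 1.* Let $F$ be either function in Lemma 1. Then $A=(8L^2\kappa)^{16K+32}$, so $C\ge\max\{2A,6\beta,64\}$. By Lemma 3, every ladder size is at least $Ck/2\ge Ak$. Lemma 2 therefore applies at $m_0,\dots,m_k$ and at $m=N$, with the same polynomial $P$. Lagrange interpolation gives $P(1/N)=\sum_jw_j(N)P(1/m_j)$. Hence

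$$\Big\|F([N])-\sum_jw_j(N)\,\mathbb EF(S_{m_j})\Big\|\le3\beta2^{-k}\Big(1+\sum_j|w_j(N)|\Big)\le C\cosh(4t)2^{-k}.\qquad∎$$

*Proof of Theorem 2.* With $t=1/4$ we have $Ck(1+16k^2)\le17Ck^3\le n$ and $\cosh1<2$. So Theorem 1 holds with error at most $\varepsilon_n$ and $|w_j(N)|\le2\pi_j$.

For (a), apply it to $\Theta$ and $\Theta'$ on an input of size $N>n$, and subtract.

For (b), apply it to the loss and average over $(T,y)\sim\nu_N$. Consistency of the data model gives

$$\Big|R_N(\Theta)-\sum_jw_j(N)R_{m_j}(\Theta)\Big|\le\varepsilon_n\qquad\text{for all }\Theta\in\mathcal F,\ N\ge n,\tag{9}$$

and (b) follows from the bound on the weights.

For (c), inequality (9) bounds the double supremum by $\varepsilon_n+2\sum_j\pi_j\sup_{\mathcal F}|\hat R_{m_j}-R_{m_j}|$. Taking expectations gives the first claim. The excess risk of an empirical minimizer is at most twice the uniform deviation, which gives the second. ∎

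Suppose that the condition on the large input, either the peak bound or a condition in Proposition 1, fails with $\nu_N$-probability $\alpha$. The loss is bounded by $L$ and the weights have absolute sum at most $2$. So (9) holds with $\varepsilon_n+3L\alpha$ in place of $\varepsilon_n$.

## D Positional Encodings

*Proof of Proposition 1.* Enlarge $L$ to be at least $\max\{2/\delta,r+1\}$, which preserves analyticity. We place at most $r+1$ steps before the circuit of Lemma 1, and we copy the features through them. Let $\mathbf A$ be the adjacency matrix, and let $\mathrm{avg}_q$ denote the average over $q\in S$.

**Random walks.** Compute successively

$$d_i=\mathrm{avg}_q\,\mathbf A_{iq},\qquad\omega^1_{ij}=\mathbf A_{ij}/d_i,\qquad\omega^{b+1}_{ij}=\mathrm{avg}_q\,\omega^b_{iq}\omega^1_{qj}\quad(b<r).$$

When all $d_i$ are positive, $\omega^b$ is $|S|$ times the $b$-step transition matrix of the induced graph. In particular, $0\le\omega^b_{ij}\le1/\min_qd_q$. On the full input $d_i\ge\delta$, so (C1) holds with $\beta=(L\kappa)^{O(1)}$, and we may take $\beta\ge2/\delta$.

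Under the hypothesis of (C2), every $i\in S$ has $d_i\ge\delta/2$. The clipping is then inactive, and $\omega^r$ is the RPE of the induced graph.

**Shortest paths.** Store the truncated distances of the *full* graph in $z_{ij}$, and pass them to the Transformer. In the preliminary steps, compute the normalized walk counts

$$\omega^1_{ij}=\mathbf A_{ij},\qquad\omega^{b+1}_{ij}=\mathrm{avg}_q\,\omega^b_{iq}\mathbf A_{qj}\quad(b<r).$$

Again (C1) holds with some $\beta=(L\kappa)^{O(1)}$ that is at least $1/\delta$.

Let $i,j\in S$ have distance $d\in\{2,\dots,r\}$ in $T$. Then $\omega^d_{ij}\ge\delta$ on the full input. Under the hypothesis of (C2), $\omega^d_{ij}$ is therefore positive on $S$, and the induced distance is at most $d$. Restriction preserves distances $0$ and $1$ and never decreases a distance. So the stored values equal the recomputed RPE.

In both cases (C2) holds, and the proof of Theorem 1 applies with $J=O(K+r)$. ∎

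## E Lower Bounds

### E.1 Proof of Theorem 3

We multiply a Chebyshev polynomial by factors that vanish at the first few nodes, a device familiar from Kahn et al. (1996). Let

$$Q(x)=\mathrm{Ch}_r\Big(1+\frac rn-rx\Big)\prod_{j=1}^r(1-j^2x^2).$$

It has degree $3r$ and, by Appendix A, the following properties.

1. $Q(\pm1/m)=0$ for $m\le r$. Also $|Q(1/m)|\le1$ for $r<m\le n$, because the Chebyshev argument and the remaining factors then lie in $[0,1]$.
2. $Q(0)\ge\frac12(1+\sqrt{r/n})^r\ge\gamma$, because $1+x\ge2^x$ on $[0,1]$.
3. For complex $x$, we have $|Q(x)|\le14^r$ if $|x|\le1/r$, and $|Q(x)|\le(9r)^r(5r^2)^r\le(4r)^{3r}$ if $|x|\le2$.

**Part (b).** Take zero features and logits, $\mathsf v(h,p)=p$ and $\mathsf{upd}(h,v)=v$. On an input of size $m$, every hidden state becomes $1/m$, so

$$\Theta(T)=\mathsf{pool}(1/m).\tag{10}$$

Let $\mathsf{pool}=\varepsilon Q$. Property 3 puts $\Theta$ in $\mathcal H(1,2)$, and properties 1 and 2 give the bounds.

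**Part (a).** Write $Q(x)=Q_0(x)+xQ_1(x)$ with $Q_0$ and $Q_1$ even. Both vanish at $1/m$ for $m\le r$. By the maximum principle, both are bounded by $r14^r$ on $|x|\le1/r$. Hence

$$|Q_i(1/m)-Q_i(0)|\le2r^314^r/m^2\qquad\text{for all }m\ge1.\tag{11}$$

For $m\ge r$ this is the Schwarz lemma at a double zero. For $m<r$ it follows from $Q_i(1/m)=0$.

Define $\tilde Q_i(y)$ by replacing each power $x^d$ in $Q_i$ with $B_d(y)/B_d(0)$. By (3), for $y\in[0,1]$,

$$\tilde Q_i(y)=Q_i(0)+\sum_{a,l\ge1}\mu(a)\cos(2\pi ly)\Big(Q_i\big(\tfrac1{al}\big)-Q_i(0)\Big).$$

By (11), $|\tilde Q_i|\le7r^314^r$ on $[0,1]$. Bernstein's lemma then gives $|\tilde Q_i|\le e^{O(r)}$ on $|y|\le2$.

For the data model, draw $\theta$ uniformly from $[0,1]$. Given $\theta$, draw independent tokens $(x_i,\sigma_i)$, where $x_i$ is Bernoulli$(\theta)$ and $\sigma_i$ is an independent uniform sign. Let the layer copy its input, and set

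$$\Theta(T)=\varepsilon\big(\tilde Q_0(\bar x)+\bar\sigma^2\tilde Q_1(\bar x)\big),$$

where bars denote token averages. For $\varepsilon=c^r$ with $c$ small enough, $\Theta\in\mathcal H(1,2)$.

At size $m$, the count $m\bar x$ is uniform on $\{0,\dots,m\}$. It is independent of $\bar\sigma$, and $\mathbb E\bar\sigma^2=1/m$. Moreover, $\tilde Q_i(1)=Q_i(1)=0$. Formula (2) therefore gives

$$\mathbb E_{\nu_m}\Theta=\varepsilon\,\frac m{m+1}\Big(Q_0(1/m)+\frac1mQ_1(1/m)\Big)=\varepsilon\,\frac m{m+1}\,Q(1/m).$$

Properties 1 and 2 complete the proof. ∎

### E.2 Proof of Proposition 2

For (a), use (10) with $\mathsf{pool}(x)=\max\{0,1/n-x\}$.

For (b), let the sizes be $n_1,\dots,n_s$. Use (10) with $\mathsf{pool}(x)=3^{-s}\prod_j(1/n_j-x)$, which is bounded by $1$ on $|x|\le2$.

For (c), sort $N=4n^2$ independent uniform points of $[0,1]$ as $\tau_1>\dots>\tau_N$, and put $f_i=\mathrm{Le}_n(\tau_i)$. A subsample of size $m$ has the law of the same construction with $m$ points. Uniform causal attention to the values $\mathbf 1\{i=j\}$ returns $1/i$ at position $i$. With $\mathsf{upd}(h,v)=hv$ and the identity as $\mathsf{pool}$, the output at length $m$ is $\frac1m\sum_if_i/i$.

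A token at $\tau$ has position $1+\mathrm{Bin}(m-1,1-\tau)$, whose expected reciprocal is $\frac1m\sum_{j<m}\tau^j$. Thus

$$\mathbb E\,\Theta(T^{(m)})=\frac1m\sum_{j=0}^{m-1}\int_0^1\tau^j\,\mathrm{Le}_n(\tau)\,d\tau .$$

This vanishes for every $m\le n$, so any fixed combination of these sizes has mean zero. All the moments are nonnegative, and for $2n^2\le j<4n^2$ each is at least

$$\frac{1-n^2/j}{j+n+1}\ge\frac1{10n^2}.$$

Hence $\mathbb E\,\Theta(T)\ge1/(20n^2)$, and the formula errs by at least this much on some input. ∎
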